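# Mirror Descent Tolerates Typical Errors for Every Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Online mirror descent (OMD) solves an optimization subproblem in each round, usually only up to an error $\epsilon$. Recent work showed that the effect of worst-case errors depends sharply on the regularizer. Negative entropy needs exponentially small errors under adversarial losses, although polynomially small errors suffice for i.i.d. linear losses on the simplex. We study general regularizers and domains, and show that this fragility comes from how the errors are selected.

If each iterate is a uniformly random $\epsilon$-minimizer, the expected excess regret is at most $dT\epsilon/\eta$, for every convex body in $\mathbb R^d$, every regularizer and adaptive losses. No smoothness is needed, and the dependence on $T,\epsilon,\eta$ is tight. Moreover, a sampling step makes any solver safe, even when iterates are stored with logarithmically many bits per coordinate.

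Under worst-case errors, by contrast, stochastic and even offline convex optimization are as fragile as adversarial learning. On a class of domains containing all polytopes of dimension at least two, a strongly convex Legendre regularizer that tolerates polynomially small errors on fixed convex objectives also tolerates them against an adversary. With negative entropy, even a constant linear loss can cause linear regret.

## 1 Introduction

Mirror descent (Nemirovski and Yudin, 1983; Beck and Teboulle, 2003) adapts first-order optimization to the geometry of a problem through a regularizer $R$. Its online version works over a convex set $\mathcal K\subset\mathbb R^d$ with a step size $\eta>0$. After playing $w_t$ and observing the loss $\ell_t$, it moves to the minimizer over $\mathcal K$ of

$$\phi_t(w)=\eta\langle \ell_t,w\rangle+D_R(w\,\|\,w_t),\tag{1}$$

where $D_R$ is the Bregman divergence of $R$.

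For most domains and regularizers this minimizer must be computed numerically. Schlisselberg, Sherman, Koren and Mansour (2025) asked what happens to the regret if $w_{t+1}$ is an arbitrary $\epsilon$-minimizer. They showed that smooth regularizers tolerate errors of order $T^{-2}$, and that the log-barrier and Tsallis entropies tolerate polynomially small errors. Negative entropy needs exponentially small ones. They also showed that i.i.d. linear losses restore the robustness of negative entropy on the simplex, though not on all its subsets. They left a theory for general regularizers and geometries as an open problem.

This model contains two adversaries: one chooses the losses, and the other chooses among the approximate minimizers. In this paper we remove each in turn. Replacing the second by a uniformly random choice makes every regularizer robust. Replacing the first by a fixed convex function leaves the class of robust regularizers unchanged.

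### 1.1 Summary of contributions

- **Typical errors are harmless.** For uniformly random $\epsilon$-minimizers, the standard regret bound holds in expectation with the additional term $dT\epsilon/\eta$ (Theorem 2). Thus $\epsilon=1/(dT)$ suffices for every regularizer and domain, including negative entropy, matrix entropy and self-concordant barriers. The dependence on $T,\epsilon,\eta$ is tight (Theorem 3).

- **Any solver can be made safe.** It suffices to resample the solver's output within a slightly larger sublevel set. The guarantee survives adversarial perturbations of the sample of inverse polynomial size, with an exponent independent of $R$ (Theorem 4).

- **Worst-case errors do not need adversarial losses.** Under mild assumptions, robustness to polynomially small errors is the same property in adversarial, stochastic and offline convex optimization (Theorem 6). Maxima of three affine functions already witness every failure.

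- **Negative entropy fails on fixed problems.** On the three-point simplex it can stall at suboptimality $\Omega(1/\log(1/\epsilon))$ (Theorem 7). On a slice of the simplex with $O(\log(1/\epsilon))$ coordinates, a constant linear loss causes $\Omega(T)$ regret (Theorem 8). The previous lower bound in that dimension was $\widetilde\Omega(T^{2/3})$ and used noisy losses.

| Errors | Losses | Domain and regularizer | Tolerated $\epsilon$ | Reference |
|---|---|---|---|---|
| Worst-case | Adversarial | Convex, $\beta$-smooth | $1/(\beta T^2)$ | Schlisselberg et al. |
| Worst-case | Adversarial | Simplex, entropy | $e^{-\Theta(\sqrt T)}$ | Schlisselberg et al. |
| Worst-case | I.i.d. linear | Simplex, entropy | $d^{-2}T^{-4}$ | Schlisselberg et al. |
| Typical | Adversarial | Arbitrary | $1/(dT)$ | Theorem 2 |
| Worst-case | Fixed convex | Tame, Legendre | Polynomial iff polynomial for adversarial losses | Theorem 6 |

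*Table 1: Error tolerances. The explicit rates take $\eta\approx T^{-1/2}$ and omit lower-order factors.*

### 1.2 Related work

The closest work is that of Schlisselberg et al. (2025). We use their error model, and our lower bounds use their observation that an iterate can be an approximate minimizer of its own subproblem. Our task is to lead the iterates to such a point with a single convex function. Euclidean proximal methods with errors in function value were analyzed by Schmidt et al. (2011) and Villa et al. (2013).

One can avoid the problem by changing the algorithm. Options include Follow-the-Regularized-Leader (see the appendix of Schlisselberg et al.) and, for entropy, shrinking the domain or mixing with the uniform distribution (Dick et al., 2014; Herbster and Warmuth, 1998). One can also require approximate first-order optimality (Eckstein, 1998; Lan and Zhou, 2016; Manoj and Patel, 2026). Theorem 2 keeps both the subproblem and the error criterion.

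In the terminology of Zhang et al. (2025), our key lemma says that the uniform distribution on a sublevel set approximately solves an expected variational inequality. Its proof uses volume scaling, as in the analyses of universal portfolios (Blum and Kalai, 1999) and simulated annealing (Kalai and Vempala, 2006). Theorem 4 also uses an idea of Lee et al. (2018): the gradient of a convex function is nearly constant around a random point.

For exact mirror descent, Bolte and Pauwels (2020) construct nonconvergent iterates, and Chen et al. (2024) show slow escape from unfavorable initializations. Our lower bounds start from a fixed interior point.

## 2 Preliminaries

Let $\mathcal K\subset\mathbb R^d$ be compact and convex with nonempty interior. Lower-dimensional sets, such as the simplex $\Delta_d$, are treated within their affine hull. The regularizer $R:\mathcal K\to(-\infty,\infty]$ is convex, and is finite and differentiable in the interior. Iterates lie in the interior, and comparators $u\in\mathcal K$ satisfy $R(u)<\infty$. We write

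$$D_R(u\|w)=R(u)-R(w)-\langle\nabla R(w),u-w\rangle,\qquad \mathrm{Regret}(u)=\sum_{t=1}^T\langle\ell_t,w_t-u\rangle .$$

For a convex loss $f_t$, the vector $\ell_t$ may be any subgradient at $w_t$.

**Inexact trajectories.** Let $\phi_t^*=\inf_{\mathcal K}\phi_t$. A trajectory is *$\epsilon$-approximate* if $\phi_t(w_{t+1})\le\phi_t^*+\epsilon$ for all $t$.

**Definition 1 (typical trajectory).** A trajectory is *$\epsilon$-typical* if, conditionally on the history including $\ell_t$, the point $w_{t+1}$ is uniform on $\{w\in\mathcal K:\phi_t(w)\le\phi_t^*+\epsilon\}$.

**Stability.** Put $\mathrm{Stab}_t=\phi_t(w_t)-\phi_t^*\ge0$. This is the usual stability term of an exact step from $w_t$. It is at most $\eta^2\|\ell_t\|_*^2/2$ if $R$ is 1-strongly convex for a norm with dual $\|\cdot\|_*$. The definitions give

$$D_R(u\|w)=\phi_t(u)-\phi_t(w)+\langle\nabla\phi_t(w),w-u\rangle,\tag{2}$$

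$$\phi_t(u)-\phi_t^*=D_R(u\|w_t)-\eta\langle\ell_t,w_t-u\rangle+\mathrm{Stab}_t.\tag{3}$$

**Normalization.** The norm $\|\cdot\|$ is Euclidean, with unit ball $\mathbb B$. An instance is *normalized* if $w_1=0$, $r\mathbb B\subseteq\mathcal K\subseteq\mathbb B$ for some $r>0$, $R(0)=0$ and $\nabla R(0)=0$. This can be arranged by translating, scaling and subtracting an affine function from $R$.

## 3 Typical errors

### 3.1 A bound for all regularizers

**Theorem 2.** *For every $\mathcal K$ and $R$, every adaptively chosen sequence of integrable losses and every fixed comparator $u$, an $\epsilon$-typical trajectory satisfies*

$$\mathbb E\,\mathrm{Regret}(u)\le\frac{D_R(u\|w_1)}{\eta}+\frac1\eta\sum_{t=1}^T\mathbb E\,\mathrm{Stab}_t+\frac{dT\epsilon}{\eta}.\tag{4}$$

The first two terms are the bound for exact OMD. Taking $\epsilon=1/(dT)$ has the same effect as adding one to $D_R(u\|w_1)$. For example, consider negative entropy on any closed convex subset of $\Delta_d$, started at its minimizer, with losses in $[-1,1]^d$. Tuning $\eta$ gives expected regret at most $\sqrt{2T(1+\log d)}$.

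The losses may be unbounded and may depend on $w_t$. The theorem therefore applies to loss estimators. In particular, it extends bandit analyses that bound the conditional expectation of $\mathrm{Stab}_t$ at each point of the domain.

An individual $\epsilon$-minimizer can violate the first-order optimality condition by an arbitrarily large amount. We show in Section 5.1 that these violations average to at most $d\epsilon$ over the sublevel set. The resulting rate in $T,\epsilon,\eta$ cannot be improved.

**Theorem 3.** *Let $\mathcal K=[0,1]$, $R(w)=w^2/2$ and $\ell_t=1$. If $\eta^2\le\epsilon\le\eta\le1/400$ and $T\ge12/\epsilon$, then an $\epsilon$-typical trajectory has $\mathbb E\,\mathrm{Regret}(0)=\Omega(T\epsilon/\eta)$.*

### 3.2 Arbitrary solvers and finite precision

A solver need not produce typical errors, and a random point cannot be stored exactly. The next theorem handles both issues.

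**Theorem 4.** *Consider a normalized instance with $\eta,\epsilon\le1$. Let $P\ge100$ be a deterministic upper bound on*

$$d,\quad T,\quad 1/r,\quad 1/\eta,\quad 1/\epsilon,\quad \max_t\|\ell_t\|,\quad \sup_{r\mathbb B}R .$$

*Suppose that in each round, conditionally on the history:*

1. *a solver returns an arbitrary $(\epsilon/2)$-minimizer $\hat w_t$ of $\phi_t$;*
2. *$W_t$ is drawn uniformly from $S_t=\{w\in\mathcal K:\phi_t(w)\le\phi_t(\hat w_t)+\epsilon/2\}$;*
3. *an adversary who sees $W_t$ chooses $w_{t+1}$, subject to $\|w_{t+1}-W_t\|\le P^{-51}$ with probability at least $1-P^{-4}$.*

*Then (4) holds with $1$ added to its right-hand side.*

Step 3 covers approximate sampling, as well as rounding to $O(\log P)$ bits per coordinate. We have not optimized the exponent.

The proof uses the three steps only in rounds with $D_R(0\|w_t)\le P^6$. In those rounds $S_t$ contains a known ball of radius $P^{-9}$. A convex body in $\mathbb B$ containing such a ball can be sampled to total variation distance $P^{-5}$ with $\mathrm{poly}(d,\log P)$ membership queries and arithmetic operations (Grötschel et al., 1988; Lovász and Vempala, 2006). Each query requires one evaluation of $\phi_t$ and one membership test for $\mathcal K$.

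## 4 Worst-case errors

### 4.1 General regularizers

We now allow arbitrary errors and restrict the losses. We assume that $R$ is *Legendre*: it is closed and strictly convex in the interior, and its gradient diverges at the boundary of $\mathcal K$. We also need a condition on the domain.

**Definition 5 (tame domain).** The set $\mathcal K$ is *tame* if there are $\chi,s_0>0$ with the following property. Every boundary point $p$ has a unit outer normal $n$ such that, for each $s\in(0,s_0]$, some $q\in\mathcal K$ satisfies

$$\|q-p\|\ge s,\qquad \langle n,p-q\rangle\le s^{1+\chi}.$$

Every polytope of dimension at least two is tame, since we may take $q$ in a facet containing $p$. So are bodies of dimension at least two with $C^2$ boundary, products of two bodies, and the set of density matrices.

**Theorem 6.** *Consider a normalized instance in which $\mathcal K$ is tame and $R$ is Legendre and 1-strongly convex. Assume that $\sup_{(1-s)\mathcal K}R\le s^{-O(1)}$ as $s\to0$. The following are equivalent, with constants that may depend on $\mathcal K$ and $R$.*

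**(a) Adversarial robustness.** *There is $C$ such that for all large $T$, all $\eta\in[1/T,1]$ and all losses with $\|\ell_t\|\le1$, every $T^{-C}$-approximate trajectory satisfies*

$$\mathrm{Regret}(u)\le D_R(u\|w_1)/\eta+\eta T\quad\text{for all }u.$$

**(b) Stochastic robustness.** *There is $C$ such that for all small $\lambda>0$ one can choose $\eta\in(0,1]$ and $T\le\lambda^{-C}$ as follows. For any i.i.d. 1-Lipschitz convex losses with mean $f$, every non-anticipating $\lambda^C$-approximate trajectory satisfies*

$$\mathbb E\min_{t\le T}f(w_t)\le\min_{\mathcal K}f+\lambda .$$

**(c) Offline robustness.** *Statement (b) holds when all losses equal one fixed function, a maximum of at most three affine functions.*

The substance is that (c) implies (a), and this direction does not use the growth assumption. Condition (c) asks only for one good iterate, in polynomial time and with a freely tuned step size. It nevertheless forces the standard regret bound against every adversary.

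The three affine functions cannot be replaced by one. By the results of Schlisselberg et al., negative entropy on the simplex satisfies (c) for linear objectives and violates (a).

### 4.2 Negative entropy

For negative entropy we give explicit instances. Both start from the uniform distribution.

**Theorem 7.** *Let $\mathcal K=\Delta_3$, $\eta\le1$ and $\epsilon\le1/e$. There are a maximum $f$ of two affine functions, 1-Lipschitz in $\ell_1$, and an infinite $\epsilon$-approximate trajectory for $f$ such that every convex combination $\bar w$ of its iterates satisfies*

$$f(\bar w)-\min_{\mathcal K} f\ge\frac1{45\log(1/\epsilon)}.$$

Thus the classical $O(T^{-1/2})$ rate for offline minimization requires errors exponentially small in $\sqrt T$.

**Theorem 8.** *For every $\epsilon\le1/e$ there are $d=O(\log(1/\epsilon))$, a two-dimensional affine slice $\mathcal K$ of $\Delta_d$ containing the uniform distribution, and $\ell\in[0,1]^d$ with the following property. For every $\eta\le1$ and every $T$, some $\epsilon$-approximate trajectory has regret at least $T/600$ on the constant sequence $\ell_t=\ell$.*

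## 5 Analysis overview

Section 5.1 proves Theorem 2 and states the additional lemma needed for Theorem 4. Section 5.2 derives Theorem 6 from three lemmas. The remaining proofs are in the appendices.

### 5.1 Optimality on average

**Lemma 9.** *If $W$ is uniform on $S=\{w\in\mathcal K:\phi_t(w)\le\phi_t^*+\epsilon\}$, then for every comparator $u$,*

$$\mathbb E\,D_R(u\|W)\le\phi_t(u)-\phi_t^*+d\epsilon .$$

*Proof.* Drop the index $t$. The set $S$ has positive volume, by convexity of $\phi$ and its continuity in the interior. Let $F=(\phi^*+\epsilon-\phi)_+$. For $s\in(0,1)$, the map $H_s(w)=(1-s)w+su$ sends $\mathcal K$ into itself and has Jacobian $(1-s)^d$. Hence

$$\int_S F(H_s(w))\,dw\le(1-s)^{-d}\int_S F(w)\,dw .$$

On $S$ we have $F(H_s(w))\ge F(w)+\phi(w)-\phi(H_s(w))$ and $F(w)\le\epsilon$. Therefore

$$\mathbb E\,\frac{\phi(W)-\phi(H_s(W))}{s}\le\frac{(1-s)^{-d}-1}{s}\,\epsilon .$$

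By convexity, the quotient on the left is at least $\phi^*-\phi(u)$, and it increases to $\langle\nabla\phi(W),W-u\rangle$ as $s\downarrow0$. Monotone convergence gives $\mathbb E\langle\nabla\phi(W),W-u\rangle\le d\epsilon$. Now apply (2). ∎

*Proof of Theorem 2.* We may assume that the right-hand side of (4) is finite. Lemma 9 and (3) give

$$\mathbb E D_R(u\|w_{t+1})\le\mathbb E D_R(u\|w_t)-\eta\,\mathbb E\langle\ell_t,w_t-u\rangle+\mathbb E\,\mathrm{Stab}_t+d\epsilon .$$

Sum over $t$ and use $D_R\ge0$. ∎

To allow perturbations of the sample, we show that the gradient of every convex function is stable on average.

**Lemma 10.** *Let $S$ be a bounded convex set containing a ball of radius $\sigma$, and let $W$ be uniform on $S$. Let $\phi$ be convex, differentiable in the interior of $S$, and vary by at most $1$ on $S$. For $\beta\in(0,1)$ and $0<h\le s\le\beta\sigma/4$, there is $S'\subseteq S$ with $\Pr(W\notin S')\le d\beta$ and*

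$$\mathbb E\Big[\mathbf 1_{W\in S'}\sup_{\|y-W\|\le h}\|\nabla\phi(y)-\nabla\phi(W)\|\Big]\le\frac{4d}{\beta\sigma}\Big(\frac{ds}{\sigma}+\frac hs\Big).$$

### 5.2 Steering with a fixed function: Proof of Theorem 6

Let $\Phi=R^*$ and $w(\theta)=\nabla\Phi(\theta)$. The map $w$ inverts $\nabla R$, and $w(0)=0$. Strong convexity gives

$$\|w(\theta)-w(\xi)\|^2\le\langle\theta-\xi,w(\theta)-w(\xi)\rangle.\tag{5}$$

In particular $w$ is monotone and 1-Lipschitz. An exact step moves the dual iterate $\theta_t=\nabla R(w_t)$ to $\xi=\theta_t-\eta\ell_t$. By Fenchel duality, returning $w(\theta)$ instead has error

$$D_\Phi(\xi\|\theta)\le\langle\theta-\xi,w(\theta)-w(\xi)\rangle.\tag{6}$$

Errors can therefore move the dual iterate far only along segments where $\Phi$ is nearly affine. We show that offline robustness excludes such segments. Define

$$\mathrm{gap}(\theta)=\max_{u\in\mathcal K}\langle\theta,u-w(\theta)\rangle .$$

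To avoid tracking exponents, fix $\mathcal K$ and $R$, and let all other objects vary along a sequence $\gamma\to0$. A positive quantity is *polynomial* if it eventually lies in $[\gamma^c,\gamma^{-c}]$ for some constant $c$. A quantity is *negligible* if it is $o(\gamma^c)$ for every $c$. A positive quantity without a polynomial lower bound is negligible along a subsequence.

The next three lemmas assume (c). The first applies to points that a linear objective can reach while still far from optimal.

**Lemma 11.** *If $\|\theta\|$, $\|e\|$ and $\mathrm{gap}(\theta)$ are polynomial, then $\max_\pm D_\Phi(\theta\pm e\|\theta)$ is not negligible.*

If the gap is negligible, a linear objective is essentially minimized by the time the iterates reach $\theta$. We then take a detour through another dual point $a$.

**Lemma 12.** *Let $z=w(\theta)$. Suppose that for some $a\in\mathbb R^d$ and $u\in\mathcal K$ the quantities*

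$$\|\theta\|,\qquad\|a\|,\qquad\langle a,z-w(a)\rangle,\qquad\langle\theta-a,u-z\rangle$$

*are polynomial. Then $\mathrm{gap}(\theta)$ is polynomial.*

Tameness supplies the required detours.

**Lemma 13.** *If $\|\theta\|$ is polynomial, then so is $\mathrm{gap}(\theta)$.*

*Proof of Theorem 6.* Assume (a), and let $u^*$ minimize $f$. Take $u=(1-\lambda/2)u^*$, $T=\lceil4(R(u)+1)^2/\lambda^2\rceil$ with $R(u)$ replaced by its bound on $(1-\lambda/2)\mathcal K$, and $\eta=T^{-1/2}$. Then $T\le\lambda^{-O(1)}$, and

$$\frac1T\sum_t\mathbb E f(w_t)-f(u^*)\le\frac{\mathbb E\,\mathrm{Regret}(u)}T+\frac\lambda2\le\lambda .$$

This gives (b), which includes (c).

Now assume (c). We claim that for some $C'$ and all small $\gamma$:

> (∗) There is no segment of length $\gamma$ in $\gamma^{-1}\mathbb B$ on which $\Phi$ minus an affine function takes values in $[0,\gamma^{C'}]$.

Otherwise there is a sequence of segments $[\xi,\xi+e]$, with $\|e\|=\gamma$, on which such a difference lies in $[0,\sigma]$ for negligible $\sigma$. One of $\xi+e/4$ and $\xi+3e/4$ has norm at least $\gamma/4$. Call it $\theta$. By convexity, the derivative of the difference at $\theta$ along $e$ has absolute value at most $4\sigma$. Thus $D_\Phi(\theta\pm e/8\|\theta)\le2\sigma$, contradicting Lemmas 11 and 13.

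To deduce (a), take $\gamma=1/(4T^2)$ and $\epsilon\le\gamma^{C'}$. Put $\xi_t=\theta_t-\eta\ell_t$ and $e_t=\theta_{t+1}-\xi_t$. We show by induction that $\|e_t\|<\gamma$. The earlier bounds give $\|\xi_t\|\le2T-1$. The convex function $D_\Phi(\cdot\|\theta_{t+1})$ takes values in $[0,\epsilon]$ on $[\xi_t,\theta_{t+1}]$. If $\|e_t\|\ge\gamma$, the initial part of this segment contradicts (∗).

Since $\nabla\phi_t(w_{t+1})=e_t$, identities (2) and (3) now give

$$\eta\langle\ell_t,w_t-u\rangle\le D_R(u\|w_t)-D_R(u\|w_{t+1})+\eta^2/2+2\gamma .$$

Summing over $t$ and using $2\gamma\le\eta^2/2$ proves (a). ∎

## 6 Discussion

Under typical errors, one bound covers all regularizers and domains, and it can be attained with any solver and logarithmically many bits. Under worst-case errors, the differences between regularizers are already present in offline optimization. The robustness of entropy to i.i.d. losses on the simplex depends on their linearity.

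Three questions remain. Theorems 2 and 4 bound expected regret against a fixed comparator, and we do not know which regularizers admit comparable high-probability bounds. Theorem 3 does not show that the factor $d$ is necessary. Finally, we do not know whether Theorem 6 holds for every convex body of dimension at least two.

## A Proof of Theorem 3

Fix a $C^2$ function $V:[0,1]\to[0,1]$ that equals $w^2$ on $[0,1/2]$ and is constant on $[3/4,1]$. Let $w$ be the current iterate and $W$ the next one. Put $y=w-\eta$ and $a=\sqrt{2\epsilon}<1/8$. There are three cases.

*Case $w\le1/4$ and $y\ge0$.* Here $W$ is uniform on $[\max(0,y-a),y+a]$. Direct integration gives $\mathbb EW^2\ge y^2+a^2/3$.

*Case $y<0$.* Here $W$ is uniform on $[0,\sqrt{y^2+a^2}-|y|]$. The right endpoint is at least $a/2$, since $|y|\le a/\sqrt2$. Thus $\mathbb EW^2\ge\epsilon/6$, while $w^2-2\eta w\le0$.

*Case $w>1/4$.* Either the support of $W$ is symmetric about $y$, or it lies together with $w$ in $[3/4,1]$. Taylor's theorem gives $|\mathbb EV(W)-V(w)|=O(\eta+\epsilon)=O(\eta w)$.

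In all cases, for an absolute constant $C$,

$$\mathbb EV(W)-V(w)\ge\epsilon/6-C\eta w .$$

Summing gives $C\eta\,\mathbb E\sum_tw_t\ge T\epsilon/6-1\ge T\epsilon/12$. ∎

## B Perturbed samples

### B.1 Proof of Lemma 10

Let $c$ be the center of the ball and put $S'=c+(1-\beta)(S-c)$. Its relative volume is $(1-\beta)^d\ge1-d\beta$. Each of its points is the center of a ball of radius $\beta\sigma$ inside $S$. By convexity, $\|\nabla\phi\|\le L:=2/(\beta\sigma)$ within distance $\beta\sigma/2$ of $S'$.

Let $e_i$ be a coordinate vector. For $x\in S'$ and $\|y-x\|\le h$,

$$\partial_i\phi(y)\le\frac{\phi(y+se_i)-\phi(y)}s\le\frac{\phi(x+se_i)-\phi(x)}s+\frac{2Lh}s\le\partial_i\phi(x+se_i)+\frac{2Lh}s .$$

Combining this with the symmetric lower bound gives

$$|\partial_i\phi(y)-\partial_i\phi(x)|\le J_i(x)+\frac{2Lh}s,\qquad J_i(x):=\partial_i\phi(x+se_i)-\partial_i\phi(x-se_i).$$

The integral of $J_i$ over a chord of $S'$ parallel to $e_i$ telescopes to two integrals over intervals of length $2s$. It is therefore at most $4sL$.

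Let $\Pi_iS$ be the projection of $S$ along $e_i$. The chord length of $S$ is a concave function on $\Pi_iS$ with maximum at least $2\sigma$. Hence $\mathrm{vol}(S)\ge(2\sigma/d)\,\mathrm{vol}_{d-1}(\Pi_iS)$. It follows that $\mathbb E[\mathbf 1_{W\in S'}J_i(W)]\le2dsL/\sigma$. Sum over $i$. ∎

### B.2 Proof of Theorem 4

Write $D_t=D_R(0\|w_t)$, and consider a round with $D_t\le P^6$. For $x\in r\mathbb B$,

$$D_R(x\|w_t)\le D_R(x\|w_t)+D_R(-x\|w_t)=R(x)+R(-x)+2D_t .$$

Thus $\phi_t(x)-\phi_t(\hat w_t)\le2P^6+4P\le3P^6$. By convexity, $S_t$ contains $(1-b)\hat w_t+br\mathbb B$ for $b=\epsilon/(6P^6)$. This ball has radius at least $\sigma:=P^{-9}$.

Apply Lemma 10 with $\beta=P^{-5}$, $s=P^{-30}$ and $h=P^{-51}$. Its bound is at most $8P^{-5}$. Call the round *good* if $W_t\in S_t'$ and $\|w_{t+1}-W_t\|\le h$. This fails with conditional probability at most $2P^{-4}$.

By (2) and convexity, any two interior points satisfy

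$$D_R(u\|y)\le D_R(u\|x)+2\|\nabla\phi_t(y)-\nabla\phi_t(x)\| .$$

The set $S_t$ is a sublevel set at height between $\epsilon/2$ and $\epsilon$ above $\phi_t^*$. Lemma 9 and nonnegativity of $D_R$ therefore give

$$\mathbb E_t\big[\mathbf 1_{\rm good}\,D_R(u\|w_{t+1})\big]\le\phi_t(u)-\phi_t^*+d\epsilon+16P^{-5},\tag{7}$$

where $\mathbb E_t$ conditions on the history before $W_t$ is drawn.

Let $A_t$ be the event that rounds $1,\dots,t-1$ are good and $D_1,\dots,D_t\le P^6$. Let $B_t$ be the event that $A_t$ holds and round $t$ is good. Then $A_{t+1}\subseteq B_t\subseteq A_t$.

Since $\phi_t(0)-\phi_t^*\le D_t+P$, inequality (7) with $u=0$ yields by induction

$$\mathbb E[\mathbf 1_{B_t}D_{t+1}]\le\mathbb E[\mathbf 1_{A_t}D_t]+3P\le3Pt .$$

Markov's inequality gives $\Pr(B_t\setminus A_{t+1})\le3P^{-4}$. Consequently $\Pr(A_T^c)\le5P^{-3}$.

For a general $u$, multiply (7) by $\mathbf 1_{A_t}$, use (3) and sum:

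$$\mathbb E\sum_t\mathbf 1_{A_t}\langle\ell_t,w_t-u\rangle\le\frac{D_R(u\|w_1)+\sum_t\mathbb E\,\mathrm{Stab}_t+dT\epsilon}{\eta}+16P^{-3}.$$

The omitted rounds contribute at most $2P^2\Pr(A_T^c)\le10/P$. The two additional terms total less than one. ∎

## C Proofs of the steering lemmas

For Lemmas 11 and 12, we replace $\gamma$ by a power of itself so that all quantities assumed polynomial lie in $[\gamma,1/\gamma]$. We then contradict (c) as follows. We specify a polynomial $\lambda\to0$, and take $\eta$ and $T\le\lambda^{-C}$ from (c). We construct a trajectory with negligible errors whose first $T$ iterates are all more than $\lambda$-suboptimal.

### C.1 Proof of Lemma 11

Suppose that $\sigma=\max_\pm D_\Phi(\theta\pm e\|\theta)$ is negligible. Put $z=w(\theta)$ and

$$h(x)=\langle\theta,z-x\rangle,\qquad g(x)=\tfrac12\langle e,z-x\rangle .$$

Let $u^*$ minimize $h$ on $\mathcal K$, and set $s=\gamma^2/4$. On the ball $(1-s)u^*+sr\mathbb B\subseteq\mathcal K$ we have $h\le-\gamma/2$. Replacing $e$ by $-e$ if necessary, some point of this ball has $g\le-r\gamma^3/8$. Thus both $h$ and $\max(h,g)$ have minimum at most $-r\gamma^3/8$.

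Set $\lambda=r\gamma^4/32$, $N=\lceil1/(\eta\gamma)\rceil$ and $\kappa=1/(\eta N)\in[\gamma/2,\gamma]$. The functions $\kappa h$ and $\kappa\max(h,g)$ are 1-Lipschitz and have minimum at most $-2\lambda$. Exact mirror descent on $\kappa h$ visits $x_j=w(j\theta/N)$ for $j=0,\dots,N$. By monotonicity, $h(x_j)\ge0$.

*Case 1: $h(x_j)\le\sigma$ for some $j<N$.* Use the objective $\kappa h$. By (6), remaining at $x_j$ has error at most $(h(x_j)-h(x_{j+1}))/N\le\sigma$. The trajectory may stay there forever.

*Case 2: $h(x_j)>\sigma$ for all $j<N$.* The nonnegative convex function $D_\Phi(\cdot\|\theta)$ has gradient $x_j-z$ at $j\theta/N$. Its tangent inequality, evaluated at $\theta-e$, gives

$$\langle e,z-x_j\rangle\le\sigma+(1-j/N)\,h(x_j)\le2h(x_j)\qquad(j<N).$$

Hence $x_0,\dots,x_N=z$ is also an exact trajectory for $\kappa\max(h,g)$. At $z$ both pieces vanish, so $-\kappa e/2$ is a subgradient. With this subgradient, remaining at $z$ has error $D_\Phi(\theta+e/(2N)\|\theta)\le\sigma$.

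In either case all iterates have nonnegative objective value, contradicting (c). ∎

### C.2 Proof of Lemma 12

The gap is positive and at most $2\|\theta\|$. Suppose that $\tau=\mathrm{gap}(\theta)$ is negligible along a subsequence. Set

$$v=\theta-a,\qquad m=\lceil16/\gamma^2\rceil,\qquad\mu=\frac{\gamma^3}{32m},\qquad\nu=\frac{\mu r\gamma^2}4,\qquad\lambda=\gamma\nu .$$

Let $F=\max(h_1,h_2,h_3)$, where

$$h_1(x)=\langle a,z-x\rangle-\frac\gamma2,\qquad h_2(x)=\frac{\langle v,z-x\rangle}m,\qquad h_3(x)=\langle\theta,x-z\rangle-2\mu .$$

We use the 1-Lipschitz objective $\gamma F$. On $\mathcal K$ we have $|h_2|\le\gamma/4$ and $h_3\le\tau-2\mu<-\mu$.

At $u_0=z+(\gamma^2/8)(u-z)$, both $h_1$ and $h_2$ are at most $-4\mu$. At $u_1=(1-\mu\gamma)u_0$ they are therefore at most $-3\mu$. Since $\max_{\mathcal K}\langle\theta,\cdot\rangle\ge r\gamma$, we also have $h_3(u_1)\le-2\mu-4\nu+\tau$. Hence $\min F\le-2\mu-2\nu$. It suffices to keep $F(w_t)>-2\mu-\nu$ for all $t\le T$.

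*First stage.* We begin with exact steps. While $h_3$ is inactive, the dual iterate has the form $\alpha a+\beta v$ with $\alpha\le T$. A step using $h_1$ adds $\eta\gamma$ to $\alpha$. A step using $h_2$ adds $\eta\gamma/m$ to $\beta$.

If $\beta=0$ and $\alpha\le1$, monotonicity gives $h_1(w(\alpha a))\ge h_1(w(a))\ge\gamma/2$. Thus only $h_1$ is used until $\alpha>1$.

*Second stage.* Suppose $\alpha>1$ and $\beta<\alpha$. Since $\alpha\theta=\theta_t+(\alpha-\beta)v$, inequality (5) gives

$$\langle v,w_t\rangle\le\langle v,w(\alpha\theta)\rangle,\qquad\|w(\alpha\theta)-z\|^2\le(\alpha-1)\tau .$$

The last quantity is negligible, so $h_2(w_t)>-\mu$. In particular $h_3$ remains inactive.

Both $\alpha$ and $\beta$ are integer multiples of $\eta\gamma/m$, and $\beta$ increases by one such unit at a time. So this stage lasts until time $T$, or until an exact step would give $\beta=\alpha$. That step would land precisely at $\alpha\theta$.

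*Third stage.* At that step return $w(M\theta)$ instead, where $M=\tau^{-1/2}>T$. By (6) and monotonicity, the error is at most

$$(M-\alpha)\langle\theta,w(M\theta)-w(\alpha\theta)\rangle\le M\tau=\sqrt\tau ,$$

which is negligible. Continue with exact steps. Then $\theta_t=M\theta+y_t$ with $\|y_t\|\le T$. Monotonicity between $\theta_t$ and $\theta$ gives

$$\langle\theta,w_t-z\rangle\ge-\frac{2T}{M-1}>-\nu .$$

Thus $h_3(w_t)>-2\mu-\nu$. The required bound holds in all three stages, contradicting (c). ∎

### C.3 Proof of Lemma 13

**Step 1.** We first prove the lemma under an additional assumption. Write $z=w(\theta)$, and assume that some $p\in\mathcal K$ satisfies

$$\delta:=\|p-z\|\text{ is polynomial},\qquad\langle\theta,p-z\rangle\ge-r^2\delta/128.\tag{8}$$

Suppose the gap is negligible along a subsequence. Set

$$b=\frac\theta{\|\theta\|}+\frac r4\cdot\frac{z-p}\delta,\qquad a=\frac r8\,b .$$

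Since $r\mathbb B\subseteq\mathcal K\subseteq\mathbb B$, eventually $\langle b,z\rangle\ge r/2$ and $\langle b,z-p\rangle\ge r\delta/8$. Also $3/4\le\|b\|\le5/4$, so $\langle a,w(a)\rangle\le\|a\|^2\le r^2/32$. Therefore

$$\langle a,z-w(a)\rangle\ge r^2/32,\qquad\langle\theta-a,p-z\rangle\ge r^2\delta/128 .$$

This contradicts Lemma 12.

**Step 2.** Let $\theta=Mn$, where $M$ is polynomial and $n$ is the normal that Definition 5 assigns to a boundary point $p$. Take

$$s=\min\{s_0,\ (r^2/(256M))^{1/\chi}\}$$

and the corresponding point $q$. One of $p,q$, say $p'$, is at distance at least $s/2$ from $z=w(Mn)$. Moreover,

$$\langle Mn,p'-z\rangle\ge-Ms^{1+\chi}\ge-r^2s/256 .$$

So $p'$ satisfies (8), and $\mathrm{gap}(Mn)$ is polynomial.

**Step 3.** For general $\theta$, let $p$ maximize $\langle\theta,\cdot\rangle$ over $\mathcal K$, and let $n$ be its normal from Definition 5. Put $z=w(\theta)$, $M=4\|\theta\|/r$, $a=Mn$ and $G=\mathrm{gap}(a)$. By Step 2, $G$ is polynomial. Passing to subsequences, it suffices to treat two cases.

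If $\|z-p\|\ge G/(2M)$, then (8) holds and Step 1 applies.

Otherwise $\langle a,z-w(a)\rangle\ge G/2$, and in particular $\langle a,z\rangle\ge\langle a,w(a)\rangle\ge0$. For $u=-rn$ this gives

$$\langle\theta-a,u-z\rangle\ge-2\|\theta\|+Mr=2\|\theta\| .$$

Lemma 12 completes the proof. ∎

## D Lower bounds for negative entropy

### D.1 Proof of Theorem 7

Let $\Lambda=\log(1/\epsilon)\ge1$ and $\ell=(1,1/\Lambda,0)$. Exact steps with loss $\ell$ give iterates proportional to $(e^{-\zeta},e^{-\zeta/\Lambda},1)$, where $\zeta=\eta(t-1)$. Let $z$ be the first iterate with $\zeta\ge\Lambda$. There $\zeta\le2\Lambda$, so the coordinates of $z$ satisfy $z^1\le\epsilon$ and $z^2\ge e^{-2}/3$. Define

$$f(w)=\max\{\langle\ell,w-z\rangle,\ z^1-w^1\}.$$

Both $\langle\ell,w_t\rangle$ and $w_t^1$ decrease along these iterates. They therefore form an exact trajectory for $f$ up to $z$.

At $z$ use the subgradient $(-1,0,0)$. Remaining at $z$ has error

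$$\log\big(1+z^1(e^\eta-1)\big)-\eta z^1\le z^1(e^\eta-1-\eta)\le\epsilon ,$$

so the trajectory may stay there forever. The first piece of $f$ is nonnegative at all iterates, and hence on their convex hull.

Finally, put $c=z^2/(2\Lambda)$ and $u=(z^1+c,\,0,\,1-z^1-c)\in\Delta_3$. Then $f(u)=-c\le-1/(45\Lambda)$. ∎

### D.2 Proof of Theorem 8

Let $M=\lceil10\log(2/\epsilon)\rceil$ and $d=4M+2$. For $(x,y)\in[-1,1]^2$, put $s=(3x+y)/4$. Let $w(x,y)$ have $M$ coordinates equal to each of

$$\frac{1+x}d,\qquad\frac{1-x}d,\qquad\frac{1+s}d,\qquad\frac{1-s}d,$$

and two further coordinates $(1\pm y)/d$. These points form an affine slice $\mathcal K$ of $\Delta_d$, and $w(0,0)$ is uniform.

Give loss $0.97$ to the coordinates $(1-x)/d$, loss $0.04$ to the coordinates $(1-s)/d$, and zero to the rest. Then

$$\langle\ell,w(x,y)\rangle=\frac Md\Big(1-x+\frac{1-y}{100}\Big).$$

The minimum is zero, and the loss is at least $1/600$ whenever $y\le0$. It remains to keep $y\le0$.

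Let $\psi(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$, so that $\psi'=2\operatorname{artanh}$. Up to a constant, $R=(M\psi(x)+M\psi(s)+\psi(y))/d$. Writing $\Delta$ for the change in one exact step, the optimality conditions are

$$\Delta\psi'(x)+\tfrac34\Delta\psi'(s)=\eta,\qquad\tfrac14\Delta\psi'(s)+\tfrac1M\Delta\psi'(y)=\frac\eta{100}.\tag{9}$$

*Exact phase.* Take exact steps until $\zeta=\eta(t-1)$ first lies in $[4,5]$. Summing (9) gives

$$\psi'(x)+\tfrac34\psi'(s)=\zeta,\qquad\tfrac14\psi'(s)+\tfrac1M\psi'(y)=\frac\zeta{100}.$$

We claim that $y<0$ for $0<\zeta\le5$. Otherwise $\psi'(s)\le\zeta/25$, so $s\le\zeta/50$ and $x\ge\tanh(0.485\zeta)\ge0.19\zeta$. This contradicts $s\ge3x/4$.

The first equation now forces $x>0$. Hence $s<x$ and $\psi'(x)\ge4\zeta/7$. For $\zeta\in[4,5]$ this gives $x\ge0.8$, $s\ge0.35$ and $\psi'(s)\ge0.7$. The second equation then gives

$$\psi'(y)\le-M/8.\tag{10}$$

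*Inexact phase.* We maintain (10). Let $(x^+,y^+)$ be the exact update. If $y^+\le y$, accept it. Otherwise return $(x^+,y)$.

In the latter case $s^+>s$. Indeed, $s^+\le s$ would imply $x^+<x$, contradicting the first equation in (9). The second equation gives $\psi'(y^+)\le-M/10$. Hence $y^+<0$ and

$$\kappa:=1+y^+\le2e^{-M/10}\le\epsilon .$$

The error of the returned point is $\mathrm{KL}(w(x^+,y)\,\|\,w(x^+,y^+))$. We have changed $y^+$ by at most $\kappa$ and $s^+$ by at most $\kappa/4$. Moreover, $1\pm y^+\ge\kappa$ and $1\pm s^+\ge\kappa/4$. Since KL is at most the $\chi^2$-divergence, the error is at most

$$\frac{2\kappa+2M\kappa/4}{d}\le\epsilon .$$

The trajectory is thus $\epsilon$-approximate and has $y\le0$ throughout. ∎
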